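\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BO}{\mathcal{B}_{\Omega}}
\newcommand{\BOP}{\mathcal{B}'_{\Omega}}
\newcommand{\BOPP}{\mathcal{B}''_{\Omega}}
\newcommand{\Rc}{R_{\mathrm{cr}}}
\newcommand{\Er}{\mathsf{Er}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{When Rolling Dice Is Optimal: The $(\epsilon,\delta)$-Capacity, and the Exact Error on an Interval Below the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Franceschetti placed the $(\epsilon,\delta)$-capacity of bandlimited signals between $\ln\sqrt S$ and $\ln(1+\sqrt S)$ nats per degree of freedom, where $S$ is the signal to noise ratio. With volumes taken in the $\Omega T/\pi+O(\ln T)$ essential dimensions of the space, it is shown to equal $\ln\sqrt{1+S}$. The main result concerns exponentially small $\delta$. For every $S>0$, on an explicit interval of rates immediately below the critical rate, the smallest error measure is found up to a factor $1+o(1)$, and the $(\epsilon,\delta)$-capacity up to $o(1)$ nats in total. Random codebooks attain both. The interval is short, but its length stays bounded away from zero as $S\to\infty$, and it contains all but a vanishing fraction of the subcritical rates as $S\to0$. The deterministic error exponent is obtained from the left end of this interval up to capacity. As an application, the optimal error probability of the Gaussian channel is found up to a factor $1+o(1)$ on a corresponding interval below its critical rate.
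\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon} described noise by a probability law~\cite{shannon48}. Kolmogorov described it by a radius $\epsilon$, and counted the signals that remain distinguishable under every perturbation of that size~\cite{kt}. Lim and Franceschetti~\cite{lf} connected the two descriptions for bandlimited signals of bounded energy. They allowed the noise balls to intersect, provided that on average a fraction at most $\delta$ of a ball is decoded incorrectly, and called the logarithm of the largest number of such balls the $(\epsilon,\delta)$-capacity. Their main theorem gives upper and lower bounds on this quantity. They also gave an achievable exponent for the decay of $\delta$, without a converse. We close the gap between their bounds, and then ask exactly how many signals fit when $\delta$ is exponentially small.

\subsection{Capacity and packing}
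For fixed $\delta$ the answer is Shannon's formula. This part uses familiar arguments. Achievability is in the spirit of the work on nearest neighbor decoding in non-Gaussian noise~\cite{lapidoth,std}, and the second-order term is a dispersion in the sense of~\cite{ppv}.

The case $\delta=0$ is a question about spherical codes; see~\cite{kl}, and~\cite{barg} for comments on recent progress. We do not improve the bounds for that case. Nor do we treat the $\epsilon$-entropy, for which see~\cite{lf,ab}.

\subsection{Error and overlap}
For the Gaussian channel, Shannon~\cite{shannon59} showed that random coding and sphere packing give the same exponent above a critical rate, and different exponents below it. The same happens in the deterministic model. Above the critical rate, errors occur on spheres that are too small to hold their share of the noise balls, so volume alone forces an overlap. Below it, errors occur on spheres of which only an exponentially small part is covered, and volume says nothing.

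The closest earlier results below the critical rate use linear programming bounds on the distance distribution~\cite{abl}. In this way Barg and McGregor~\cite{bm} for the binary symmetric channel, and Burnashev~\cite{burnashev} and Ben-Haim and Litsyn~\cite{bl} for the Gaussian channel, found ranges of subcritical rates on which the random coding exponent is correct. Their ranges are in general much longer than ours, but in dimension $N$ they leave a factor $e^{o(N)}$ undetermined. Cohn and de Courcy-Ireland~\cite{cdi} proved that random lattices minimize certain Gaussian pair energies up to a factor $1+o(1)$. An error region, however, is a union and not a sum over pairs. Hoehner and Kur~\cite{hk} studied the optimality of random unions of spherical caps whose total measure is of order one.

Our main tool concerns caps of nearly equal angular radius and exponentially small total measure $\tau$. If the exponent is small enough, such caps overlap in measure at least $(1-o(1))\tau^2/2$, which is what independent random caps do. To our knowledge, the optimal error has not previously been found up to a factor $1+o(1)$ at positive subcritical rates, in either the deterministic or the Gaussian model.

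Section II describes the results, and Section III gives the model and the approach. Section IV applies the results to the Gaussian channel. Section V contains the theorems and their proofs, and the Appendix derives the application.

\section{Description of the results}

Signals have angular bandwidth $\Omega$ and energy at most $E$, and are observed for a time $T\to\infty$. We write
\[
N_0=\Omega T/\pi,\qquad S=E/\epsilon^2,\qquad C_0=\tfrac12\ln(1+S).
\]
As in \cite[Theorem 2]{lf}, volumes are taken in $N=N_0+O(\ln N_0)$ dimensions. Rates and exponents are in nats per dimension. Multiplying by $\Omega/(\pi\ln2)$ converts them to bits per second.

\subsection{Capacity}
For fixed $0<\delta<1$, with $\Phi$ the standard normal distribution function, Theorem~\ref{t:fixed} gives
\begin{equation}\label{fixed}
C_\epsilon^\delta=NC_0+\frac{\sqrt{NS}}{1+S}\,\Phi^{-1}(\delta)+o(\sqrt N).
\end{equation}
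The dimension in which volume is measured matters. If it is $(1+\theta)N_0$, the capacity per degree of freedom becomes $\frac12\ln(1+(1+\theta)S)$, by Theorem~\ref{t:full}.

\subsection{Exponentially small error}
Define $s\in(0,1)$ and $t\in(0,1/2)$ by
\begin{equation}\label{st}
S=\frac{4s}{(1-s)(1+3s)},\qquad t=\frac{S(1-s)}2=\frac{2s}{1+3s}.
\end{equation}
The solution is unique because $4/S=1/s+2-3s$. The critical rate and the cutoff rate are
\[
\Rc=-\tfrac12\ln(1-s),\qquad R_0=-\tfrac12\ln[(1-s^2)(1-t)].
\]
Our interval is $(R_1,\Rc)$, where
\begin{equation}\label{R1}
R_1=\Rc-\rho_1,\qquad \rho_1=g\big(\min\{s,\tfrac1{4000}\}\big)>0,\qquad g(b)=-\tfrac12\ln(1-b)-40b^2\ln\tfrac1b .
\end{equation}
Let $\lambda_i$ be the prolate spheroidal eigenvalues, and put
\begin{equation}\label{Pi}
s_i=\Big(1-\frac{1-s}{\lambda_i}\Big)_+,\qquad
\Pi_N=\frac{(1-t)^{(N+1)/2}\prod_{i=1}^N\sqrt{1-s_i^2}}{\sqrt{2\pi Nt(1-s^2)(1+3s^2)}}=e^{-NR_0+o(N)}.
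\end{equation}
Let $\Delta^*(M)$ be the smallest error measure of a codebook of size $M$. Our main result, Theorem~\ref{t:main}, states that
\[
\Delta^*(M)=(1+o(1))\,M\,\Pi_N\qquad\text{if } M=e^{NR+o(N)},\quad R_1<R<\Rc .
\]
For the corresponding values of $\delta$ this reads $C_\epsilon^\delta=\ln(\delta/\Pi_N)+o(1)$. Theorem~\ref{t:exp} adds the rates above $\Rc$ at the level of exponents:
\begin{equation}\label{exponent}
\Er(R)=\begin{cases}
R_0-R,& R_1<R<\Rc,\\
R-\ln\big(\sqrt{S(1-e^{-2R})}+\sqrt{1-Se^{-2R}}\,\big),&\Rc\le R<C_0.
\end{cases}
\end{equation}

\subsection{Summary}
The following table compares these results with those of~\cite{lf}.
\begin{center}
\begin{tabular}{l|l|l}
\hline\hline
&Lim and Franceschetti&This paper\\ \hline
Capacity per dimension, fixed $\delta$&between $\ln\sqrt S$ and $\ln(1+\sqrt S)$&$\ln\sqrt{1+S}$\\
Error exponent&at least $\ln\sqrt S-R$&(\ref{exponent}), for $R_1<R<C_0$\\
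$\Delta^*(M)$, for $R_1<R<\Rc$&at most $M\prod_{i\le N}(S\lambda_i)^{-1/2}$&$(1+o(1))M\Pi_N$\\
\hline\hline
\end{tabular}
\end{center}

The constants in (\ref{R1}) are not optimized. As $S\to\infty$, the range $[\Rc,C_0]$ that volume arguments can reach shrinks to zero length, while $\rho_1$ stays just above $10^{-4}$. As $S\to0$, we have $\Rc\sim S/8$ and $R_1=O(S^2\ln(1/S))$.

Some lower limit on the rate is needed. For $R<-\frac12\ln(1-s^2)$, Shannon's expurgation~\cite{shannon59} removes the pairs of correlation near $s$, which dominate $\Pi_N$, and improves the exponent. As $S\to0$, the rate $R_1$ is within a factor $O(\ln(1/S))$ of this limit. We do not settle the rates between the two.

\section{The signals' space}

\subsection{Bandlimited functions and their approximation}
Let $\BO$ be the set of real functions of energy at most $E$ with spectrum in $[-\Omega,\Omega]$, under the norm of $L^2[-T/2,T/2]$. Let $1>\lambda_1>\lambda_2>\cdots>0$ be the eigenvalues of the kernel $\sin(\Omega(u-v))/(\pi(u-v))$ on $[-T/2,T/2]$. Take $\epsilon$ as the unit of length. The signals spanned by the first $N$ prolate spheroidal functions then form the Euclidean ellipsoid \cite[Section V-A]{lf}
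\[
\mathcal E=\Big\{x\in\mathbb R^N:\ \sum_{i=1}^N x_i^2/\lambda_i\le S\Big\}.
\]
Following~\cite{lf}, we call it $\BOP$ when $N=N_0+O(\ln N_0)$, and $\BOPP$ when its dimension is $\lceil(1+\theta)N_0\rceil$ for a fixed $\theta>0$. We use two properties of the eigenvalues.

\emph{Property 1} (Landau and Widom~\cite{lw}). The number of $\lambda_i>1/2$ is $N_0+o(\ln N_0)$.

\emph{Property 2} (Karnik, Romberg and Davenport~\cite{krd}). For $0<a<1/2$, the number of $\lambda_i\in(a,1-a)$ is at most $\frac2{\pi^2}\ln(50N_0+25)\ln\frac5{a(1-a)}+7$.

\subsection{$(\epsilon,\delta)$-capacity}
Let $\mathcal S(x)$ be the unit ball about $x$ in $\mathbb R^N$, let $V$ be its volume, and let $Z$ be uniform in $\mathcal S(0)$. A codebook $\M$ is a finite set of points. The error region of $x\in\M$ is the part of $\mathcal S(x)$ that is at least as close to another codeword as to $x$. The error measure $\Delta(\M)$ is the average volume of these regions, divided by $V$. We set
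\[
\Delta^*(M)=\inf_{\M\subset\mathcal E,\ |\M|=M}\Delta(\M),\qquad
C_\epsilon^\delta=\ln\max\{|\M|:\M\subset\mathcal E,\ \Delta(\M)\le\delta\},\qquad
\bar C_\epsilon^\delta=\lim_{T\to\infty}\frac{C_\epsilon^\delta}T.
\]
Deleting the worst codeword shows that $\Delta^*$ is nondecreasing in $M$.

Let $m(y)$ be the number of noise balls containing $y$. Almost every covered point lies in exactly $m(y)-1$ error regions, so
\begin{equation}\label{W}
W(\M):=|\M|\,\Delta(\M)=\frac1V\int(m(y)-1)_+\,dy .
\end{equation}
The quantity $W$ is translation invariant and does not increase when codewords are deleted. It also does not increase under dilation by a factor at least one, because each decoding cell is convex and contains its codeword.

\subsection{Technical approach}
All but $O(\ln^2N)$ axes of $\BOP$ are essentially equal. We slice the space into spheres parallel to these axes. The noise balls cut caps from each sphere, and we bound (\ref{W}) one sphere at a time.

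When the caps are close to hemispheres, triple intersections are negligible after an expurgation, and the overlap reduces to a sum over pairs. We bound that sum by truncating its expansion in spherical harmonics. Unlike a linear program for a single radius, this truncation keeps all the pairs of slightly different radii, which are needed for the constant. Other caps are reduced to this case by passing to random smaller spheres. The use of positive definite kernels, and the passage to smaller spheres, go back to~\cite{dgs,kl}. Combining them with expurgation and inclusion--exclusion is in the tradition of~\cite{abl,bm}.

\section{Applications}

Gaussian noise is a mixture of uniform noises on balls, so the deterministic theorem has a consequence for Shannon's model. Let $P_e^*(M)$ be the least average error probability of $M$ codewords in $\mathbb R^N$, each of squared norm at most $NA$, in white Gaussian noise of unit variance.

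\begin{corollary}\label{c:gauss}
Fix $A>0$. Define $s\in(0,1)$ by $A=4s/(1-s^2)$, put $\Rc=-\frac12\ln(1-s)$, and define $R_1$ by (\ref{R1}). If $M=e^{NR+o(N)}$ with $R_1<R<\Rc$, then
\begin{equation}\label{gauss}
P_e^*(M)=(1+o(1))\,M\,\frac{(1-s^2)^{(N-1)/2}\,e^{-NA(1-s)/4}}{\sqrt{\pi NA(1-s)(1+s^2)}} .
\end{equation}
\end{corollary}

Here $\Rc$ is Shannon's critical rate. The upper bound is the classical union bound for random spherical codes, and the new part is the converse. The proof is in the Appendix.

\section{The proofs}

All asymptotic statements concern sequences indexed by the dimension, and error terms are uniform over the members of a family. The lemmas hold for every sequence satisfying their hypotheses. Their conclusions are therefore uniform whenever their hypotheses are.

We begin with three lemmas on the unit sphere $\mathbb S^{n-1}$ with its uniform probability measure $\mu$. One coordinate has density $(1+o(1))\sqrt{n/2\pi}\,(1-u^2)^{(n-3)/2}$. The cap with center $e$ and \emph{level} $c$ is $\{y:\langle y,e\rangle\ge c\}$. Its measure satisfies
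\begin{equation}\label{cap}
\mu_n(c)\le(1-c^2)^{(n-1)/2},\qquad \mu_n(c)=(1+o(1))\frac{(1-c^2)^{(n-1)/2}}{c\sqrt{2\pi n}},
\end{equation}
the first for $0\le c\le1$, and the second uniformly on compact subsets of $(0,1)$. For a finite family of caps $C_i$, repetitions allowed, put
\[
m=\sum_i1_{C_i},\qquad \tau=\int m\,d\mu,\qquad \omega=\int(m-1)_+\,d\mu .
\]

Let $P_\ell=P_\ell^{(n)}$ be the Gegenbauer polynomials of $\mathbb S^{n-1}$, normalized by $P_\ell(1)=1$, and let $D_\ell$ be the dimension of the spherical harmonics of degree $\ell$. The standard formulas used below can be found in~\cite{muller}. In particular, for $n\ge3$,
\begin{equation}\label{dim}
D_\ell\le\Big(\frac{e(n+\ell)}\ell\Big)^\ell,\qquad
\frac{D_{\ell+1}}{D_\ell}=\frac{2\ell+n}{2\ell+n-2}\cdot\frac{\ell+n-2}{\ell+1},
\end{equation}
and the last ratio is nonincreasing in $\ell$.

\begin{lemma}\label{l:geg}
Let $n\ge3$.

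(a) If $0<u\le1$ and $\ell\le nu^2/4$, then $P_0(u),\dots,P_\ell(u)$ are positive. Their consecutive ratios are nonincreasing and lie in $[u/2,u]$.

(b) If $2\le j\le n$, $\ell\ge j$ and $|u|\le1$, then $|P_\ell(u)|\le(u^2+j/n)^{j/2}$.
\end{lemma}
\begin{IEEEproof}
(a) By the three-term recurrence, the ratios $r_j=P_{j+1}(u)/P_j(u)$ satisfy
\[
r_0=u,\qquad r_j=u-\frac j{j+n-2}\Big(\frac1{r_{j-1}}-u\Big).
\]
The coefficient $j/(j+n-2)$ increases with $j$, and for $j<\ell$ it is at most $\ell/n\le u^2/4$. Both claims follow by induction.

(b) Laplace's formula is $P_\ell(u)=\EE(u+i\sqrt{1-u^2}\,U)^\ell$, where $U$ is one coordinate of a uniform point of $\mathbb S^{n-2}$. The quantity in parentheses has modulus at most one. Minkowski's inequality therefore gives $|P_\ell(u)|\le(u^2+\|U\|_j^2)^{j/2}$. Comparison with a standard Gaussian vector in $\mathbb R^{n-1}$ gives $\|U\|_j^2\le(j-1)/(n-1)\le j/n$.
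\end{IEEEproof}

\begin{lemma}\label{l:shallow}
Fix $0<b\le1/4000$ and $40b^2\ln(1/b)<\alpha\le b/10$. Every family of $e^{\alpha n+o(n)}$ caps of levels $\sqrt b+o(1)$ satisfies
\[
\omega\ge(1-o(1))\,\tau^2/2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $C_i$ have center $e_i$, level $c_i$ and measure $\mu_i$. By (\ref{cap}),
\[
\mu_i=(1-b)^{n/2}e^{o(n)},\qquad \tau=e^{\alpha n+o(n)}(1-b)^{n/2}.
\]
We may assume that $\omega\le\tau^2/2$.

\emph{Close pairs.} Suppose that $i\ne j$ and $u=\langle e_i,e_j\rangle>1/8$. The projection of $\mu$ on a plane containing $e_i$ and $e_j$ has density proportional to $(1-|z|^2)^{(n-4)/2}$. For small fixed $\eta>0$ and large $n$, both cap conditions hold on the disc of radius $\eta$ about $(\sqrt b+2\eta)(e_i+e_j)/(1+u)$. This point has squared norm at most $\frac{16}9(\sqrt b+2\eta)^2$. Letting $\eta\to0$ gives
\[
\mu(C_i\cap C_j)\ge(1-16b/9)^{n/2}e^{-o(n)}.
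\]
We have $\frac12\ln(1-16b/9)>-0.9b\ge\alpha+\ln(1-b)$, so this is exponentially larger than $\tau\mu_i$. On the other hand,
\[
\sum_i\mu(C_i\cap\{m\ge2\})\le2\omega\le\tau^2 .
\]
The caps that have such a neighbor thus have total measure $o(\tau)$. We delete them, and assume from now on that $\langle e_i,e_j\rangle\le1/8$ for all $i\ne j$.

\emph{Triples.} The sum of the centers of three caps has squared norm at most $15/4$. Their intersection is therefore contained in a cap of level $\sqrt{12b/5}-o(1)$. Hence
\[
\int\binom m3d\mu\le e^{(3\alpha-6b/5)n+o(n)}=o(\tau^2),
\]
because $\alpha-6b/5<\ln(1-b)$. By Bonferroni's inequality, $(m-1)_+\ge\binom m2-\binom m3$. It remains to prove that
\begin{equation}\label{pairs}
\sum_{i\ne j}\mu(C_i\cap C_j)\ge(1-o(1))\tau^2 .
\end{equation}

\emph{Harmonic expansion.} Let $\gamma_i(\ell)$ be the average of $P_\ell(\langle y,e_i\rangle)$ over $y\in C_i$. Fix $i,j$, and write $u=\langle e_i,e_j\rangle$ and $a_\ell=D_\ell\gamma_i(\ell)\gamma_j(\ell)$. The addition theorem, Parseval's identity and the Cauchy--Schwarz inequality give
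\begin{equation}\label{expand}
K_{ij}:=\frac{\mu(C_i\cap C_j)}{\mu_i\mu_j}=\sum_{\ell\ge0}a_\ell P_\ell(u),\qquad \sum_\ell|a_\ell|\le(\mu_i\mu_j)^{-1/2}.
\end{equation}
We have $\gamma_i(0)=1$ and $c_i\le\gamma_i(1)\le1$. Rodrigues' formula gives $\gamma_i(\ell)=\gamma_i(1)P^{(n+2)}_{\ell-1}(c_i)$ for $\ell\ge1$.

Put $L=\lfloor n\min_ic_i^2/4\rfloor=bn/4+o(n)$. By Lemma~\ref{l:geg}(a) and (\ref{dim}), the sequence $a_0,\dots,a_L$ is positive and log-concave, and for large $n$
\begin{equation}\label{al}
\frac{a_\ell}{a_{\ell-1}}\ge\frac{(n-2)c_ic_j}{4\ell},\qquad a_\ell\le\frac2b\Big(\frac{2.8\,bn}\ell\Big)^\ell\qquad(1\le\ell\le L).
\end{equation}
Let $k$ be the least odd integer above $40b^2n$, so that $k<L$, and put $F_{ij}=\sum_{\ell\le k}a_\ell P_\ell(u)$.

\emph{The truncation is a minorant.} We claim that
\begin{equation}\label{minor}
K_{ij}\ge F_{ij}-o(1)\qquad(i\ne j).
\end{equation}
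Write $w_\ell=a_\ell P_\ell(|u|)$. For $u<0$ the terms of (\ref{expand}) are $(-1)^\ell w_\ell$.

First let $u<-1/8$. Then $k\le nu^2/4$. Lemma~\ref{l:geg}(a) and (\ref{al}) give $w_\ell/w_{\ell-1}\ge(1-o(1))/(2560\,b)>1$ for $1\le\ell\le k$. Since $k$ is odd, $F_{ij}\le0\le K_{ij}$.

Now let $|u|\le1/8$. By Lemma~\ref{l:geg}(b) and (\ref{expand}), the terms with $\ell>L$ have total absolute value at most
\[
(1-b)^{-n/2}\,63^{-bn/8}\,e^{o(n)}=o(1),
\]
since $\frac18\ln63>0.51$. For $\max\{k,nu^2/4\}<\ell\le L$, the same lemma gives $|P_\ell(u)|\le(5\ell/n)^{\ell/2}$, so
\[
|a_\ell P_\ell(u)|\le\frac2b\Big(\frac{39.2\,b^2n}{\ell}\Big)^{\ell/2}\le\frac2b\,(0.98)^{\ell/2}.
\]
These terms also sum to $o(1)$.

The remaining terms of $K_{ij}-F_{ij}$, if there are any, have $k<\ell\le J:=\min\{L,\lfloor nu^2/4\rfloor\}$. For $u>0$ they are positive. For $u<0$ we use that $w_0,\dots,w_J$ is positive and log-concave, which leaves two possibilities. If $w_0\le\dots\le w_k$, then $F_{ij}\le0\le K_{ij}$ as before. Otherwise $w_k\ge\dots\ge w_J$, and then $\sum_{k<\ell\le J}(-1)^\ell w_\ell\ge0$, because the first term is positive. This proves (\ref{minor}).

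\emph{Conclusion.} The sum $\sum_{i,j}\mu_i\mu_jF_{ij}$, including the diagonal, is the squared norm of the projection of $m$ on the harmonics of degree at most $k$. It is therefore at least $\tau^2$. The upper bound in (\ref{al}) increases with $\ell$ up to $k$, so $F_{ii}\le e^{o(n)}b^{-40b^2n}$. The diagonal contributes at most
\[
\tau\max_i\mu_iF_{ii}\le\tau^2\exp\big[(40b^2\ln(1/b)-\alpha)n+o(n)\big]=o(\tau^2).
\]
Together with (\ref{minor}), this gives (\ref{pairs}).
\end{IEEEproof}

The next lemma removes the restriction on the level. Its conclusion is linear in $\tau$, so it can be averaged.

\begin{lemma}\label{l:overlap}
Fix $0<s<1$ and $0<\rho<\rho_1$, with $\rho_1$ as in (\ref{R1}), and let $\xi=e^{-\rho n+o(n)}$. Every finite family of caps of levels $\sqrt s+o(1)$ satisfies
\begin{equation}\label{linear}
\omega\ge(1-o(1))\,(\xi\tau-\xi^2/2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
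Take $b<\min\{s,1/4000\}$ slightly above the largest solution of $g=\rho$ in $(0,\min\{s,1/4000\})$. On this interval $40b\ln(1/b)<0.09$, so $\alpha=-\frac12\ln(1-b)-\rho$ satisfies the hypothesis of Lemma~\ref{l:shallow}.

We first prove (\ref{linear}) for levels $\sqrt b+o(1)$. It is trivial if $\tau\le\xi/2$. If $\xi/2<\tau\le6\xi$, the family has $e^{\alpha n+o(n)}$ members, and we use Lemma~\ref{l:shallow} together with $\tau^2/2\ge\xi\tau-\xi^2/2$. If $\tau>6\xi$, we split the family into groups of total measure between $2\xi$ and $6\xi$. This is possible because each cap has measure $o(\xi)$. The overlap $\omega$ is superadditive over the groups, so Lemma~\ref{l:shallow} gives $\omega\ge(1-o(1))\xi\tau$.

Now let the levels be $c_i=\sqrt s+o(1)$. Choose $a\in(0,1)$ with $s(1-a^2)/(1-sa^2)=b$. For a uniform unit vector $v$, consider the section $\{y\in\mathbb S^{n-1}:\langle y,v\rangle=a\}$, which is a scaled copy of $\mathbb S^{n-2}$. The cap $C_i$ meets it in a cap of level
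\[
\frac{c_i-a\langle e_i,v\rangle}{\sqrt{(1-a^2)(1-\langle e_i,v\rangle^2)}}.
\]
Retain this cap when $|\langle e_i,v\rangle-a\sqrt s|\le\eta_n$, where $\eta_n\to0$. Its level is then $\sqrt b+o(1)$.

Let $y$ be uniform on the random section. Then $y$ has law $\mu$, and given $y$ we have $v=ay+\sqrt{1-a^2}\,z$, with $z$ a uniform unit vector orthogonal to $y$. Conditionally on $y\in C_i$, we have $\langle y,e_i\rangle\to\sqrt s$, and hence $\langle e_i,v\rangle\to a\sqrt s$, in probability and uniformly in $i$. If $\eta_n$ tends to zero slowly enough, the retained caps thus have expected total measure at least $(1-\eta_n)\tau$. Their expected overlap is at most $\omega$. Apply the first part on each section, with $(1-\eta_n)\xi$ in place of $\xi$, and average over $v$.
\end{IEEEproof}

\subsection{Main theorems for $\BOP$}

By Properties 1 and 2, all but $d=O(\ln^2N)$ of $\lambda_1,\dots,\lambda_N$ are at least $1-N_0^{-2}$. Replace these $n=N-d$ eigenvalues by one. The original ellipsoid lies between the new ellipsoids with parameters $S(1-N_0^{-2})$ and $S$, and these changes multiply $\Pi_N$ by $1+O(1/N)$. It is therefore enough to work under the following assumption, which we make throughout this subsection:
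\begin{equation}\label{standing}
\lambda_1=\dots=\lambda_n=1,\qquad 0<\lambda_i\le1\ \ (i>n),\qquad d=N-n=O(\ln^2N).
\end{equation}
We also allow $S$ to vary with $N$, converging to a positive limit. Then $s$, $t$, $\Pi_N$ and the right side of (\ref{fixed}) are computed from the current $S$, while intervals of rates and exponents refer to the limit.

Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^d$ and $h(x)=S-|x'|^2$. For $x\in\mathcal E$,
\begin{equation}\label{h}
h(x)\ge\sum_{i>n}x_i^2/\lambda_i\ge|x''|^2 .
\end{equation}
A \emph{fiber} is a sphere on which $|y'|$ and $y''$ are constant. The ball $\mathcal S(x)$ cuts from the fiber through $y$ a cap of level
\begin{equation}\label{level}
\frac{|y'|^2+|x'|^2+|y''-x''|^2-1}{2|y'||x'|}.
\end{equation}
For $h(x)=0$, $y''=x''$ and $|y'|=r$, this level is $c(r)=(r^2+S-1)/(2r\sqrt S)$. Put $r_*^2=1+S-2t$. Substitution of (\ref{st}) gives $c(r_*)=\sqrt s$.

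The error measure of a pair of points is
\[
p(x,\tilde x)=\frac{\mathrm{vol}(\mathcal S(x)\cap\mathcal S(\tilde x))}{2V}=\mu_{N+2}(|x-\tilde x|/2).
\]
The last equality holds because $Z$ is the projection of a uniform point of $\mathbb S^{N+1}$. Draw $M$ codewords independently from an atomless law on $\mathcal E$, let $X,\tilde X$ be two such draws, and put $q(y)=\PP(|X-y|\le1)$. Then $X+Z$ has density $q/V$, and the union bound gives
\begin{equation}\label{rc}
\Delta^*(M)\le\EE\min\{1,Mq(X+Z)\},\qquad \Delta^*(M)\le M\,\EE\,p(X,\tilde X)=\frac M{2V}\int q^2 .
\end{equation}

The simplest choice is $X''=0$, with $X'$ uniform on the sphere of radius $\sqrt S$. We call it the \emph{spherical law}. Put $\sigma(r)=(1-c(r)_+^2)_+^{1/2}$. By (\ref{cap}), (\ref{level}) and the identity
\begin{equation}\label{ident}
r^2(1-c(r)^2)=1-\frac{(r^2-1-S)^2}{4S},
\end{equation}
the spherical law satisfies
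\begin{equation}\label{qs}
q(y)\le\sigma(|y'|)^{n-1}\le|y'|^{-(n-1)}.
\end{equation}
When $c(r)<0$, the second inequality holds because $r<1$.

\begin{theorem}\label{t:fixed}
For fixed $S>0$ and $0<\delta<1$, the capacity $C_\epsilon^\delta(\BOP)$ satisfies (\ref{fixed}). In particular,
\[
\bar C_\epsilon^\delta(\BOP)=\frac\Omega{2\pi}\ln(1+S).
\]
\end{theorem}
\begin{IEEEproof}
Let $\ln M=NC_0+z\sqrt{NS}/(1+S)+o(\sqrt N)$ with $z$ fixed. By monotonicity in $M$, it suffices to show that $\Delta^*(M)\to\Phi(z)$.

Put $Y=(\sqrt S,0,\dots,0)+Z$. Both $|Y|^2$ and $|Y'|^2$ equal $1+S+2\sqrt SZ_1+o(N^{-1/2})$ in probability, and $\sqrt NZ_1$ is asymptotically standard normal. Hence both $\PP(|Y'|^{n-1}\le MN)$ and $\PP(|Y|^N\le M/N)$ tend to $\Phi(z)$.

\emph{Upper bound on the error.} By (\ref{rc}) and (\ref{qs}), $\Delta^*(M)\le\PP(|Y'|^{n-1}\le MN)+1/N$.

\emph{Lower bound on the error.} The union of the noise balls has volume $(1-\Delta)MV$. Let $r^N=M/N$. The part of the union within distance $r$ of the origin has volume at most $MV/N$. The volume of the intersection of two balls is nonincreasing in the distance between their centers, so each noise ball has volume at most $V\PP(|Y|>r)$ beyond that distance. Thus $\Delta\ge\PP(|Y|\le r)-1/N$.
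\end{IEEEproof}

The main theorem needs two more lemmas. The first moves a large part of a codebook close to a single sphere.

\begin{lemma}\label{l:normal}
Let $0\le h_0\le N^{-0.9}$, and let $\M\subset\mathcal E$ be a codebook on which $h\ge h_0$. There is a codebook $\M'\subset\mathbb R^N$ with $|\M'|\ge|\M|e^{-O(\ln^3N)}$ and $W(\M')\le W(\M)$, all of whose points satisfy $h_0\le h(x)\le h_0+1/N$ and $|x''|\le1/N$.
\end{lemma}
\begin{IEEEproof}
Classify the codewords by the cube containing $x''$ in a grid of side $N^{-20}$. Classify them further by $|x'|$, using the interval $[0,N^{-10}]$ and then intervals whose endpoints have ratio $1+N^{-2}$. There are $e^{O(\ln^3N)}$ classes. Keep the largest, and translate it so that its cube has a corner at the origin.

If $|x'|\le N^{-10}$ on this class, a further translation gives $\M'$. Otherwise dilate until the largest $|x'|^2$ equals $S-h_0$. The dilation factor lies between $1$ and $\sqrt SN^{10}$, so the required bounds hold. None of these operations increases $W$.
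\end{IEEEproof}

The second lemma describes a random codeword that also uses the last $d$ coordinates. Put $B=N/(8(1-t))$. For $i>n$, let the $X_i$ be independent centered Gaussians of variances $s_i/(2B(1-s_i^2))$, and then condition them on
\begin{equation}\label{trunc}
\sum_{i>n}X_i^2/\lambda_i\le N^{-0.8}.
\end{equation}
Given $X''$, let $X'$ be uniform on the sphere defined by $h(X)=\sum_{i>n}X_i^2/\lambda_i$. Thus $X\in\mathcal E$, and the corresponding $q$ is constant on fibers. Define
\[
\Lambda(x)=B\Big[(1-s)h(x)-\sum_{i>n}(1-s_i)x_i^2\Big],\qquad
\mathcal Z(\eta)=\{x:\ 0\le h(x)\le\eta,\ |x''|^2\le\eta\}.
\]
We have $(1-s)/\lambda_i\ge1-s_i$, with equality when $s_i>0$. By (\ref{h}), it follows that $\Lambda\ge0$ on $\mathcal E$, that $\Lambda(X)=0$, and that $X\in\mathcal Z(N^{-0.8})$.

\begin{lemma}\label{l:pot}
For this law of $X$, the following hold.

(a) $\frac1{2V}\int q^2\le(1+o(1))\Pi_N$.

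(b) There is a sequence $\eta_N\to0$ such that, with $G=\{y:\ \big||y'|-r_*\big|\le\eta_N,\ |y''|\le\eta_N\}$,
\[
\frac1{2V}\int_{\mathcal S(x)\cap G}q\ge(1-o(1))\,\Pi_N\,e^{\Lambda(x)}\qquad\text{uniformly for }x\in\mathcal Z(2N^{-0.9}).
\]
\end{lemma}
\begin{IEEEproof}
Let $x,\tilde x\in\mathcal Z(N^{-0.8})$, and let $u$ be the cosine of the angle between $x'$ and $\tilde x'$. Then
\[
\frac{|x-\tilde x|^2}4=\frac{1-u}2\Big(S-\frac{h(x)+h(\tilde x)}2\Big)+\frac{|x''-\tilde x''|^2}4+O(N^{-1.6}).
\]
We average $p(x,\tilde x)$ over the direction of $\tilde x'$, using (\ref{cap}) and Laplace's method. The function
\[
f(u)=(1-u^2)\big(1-S(1-u)/2\big)_+
\]
is log-concave. By (\ref{st}), its maximum is at $u=s$, where $-\frac12(\ln f)''=(1+3s^2)/(1-s^2)^2$.

The range $|u-s|>N^{-1/3}$ contributes at most $f(s)^{n/2}e^{-\kappa N^{1/3}}$, for a constant $\kappa>0$. On the remaining range, the terms involving $h$ and the last $d$ coordinates multiply the integrand by $(1+o(1))H$, where
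\[
H=\exp\Big(B\big[(1-s)(h(x)+h(\tilde x))-|x''-\tilde x''|^2\big]\Big)=e^{O(N^{0.2})}.
\]
On that range $(1-u^2)^{-d/2}$ is also constant up to a factor $1+o(1)$. The average is therefore
\begin{equation}\label{laplace}
(1+o(1))\,\frac{(1-s^2)^{(n-1)/2}(1-t)^{(N+1)/2}}{\sqrt{2\pi Nt(1+3s^2)}}\,H
=(1+o(1))\,\frac{\Pi_N\,H}{\prod_{i>n}\sqrt{1-s_i^2}},
\end{equation}
and all but a fraction $o(1)$ of it comes from $|u-s|\le N^{-1/3}$.

For such $u$, the midpoint of $x$ and $\tilde x$ has squared norm $S-t+o(1)$, and $|x-\tilde x|^2/4=t+o(1)$. Consider the displacement from this midpoint to a uniform point of $\mathcal S(x)\cap\mathcal S(\tilde x)$. Its component along $x-\tilde x$ is $o(1)$ in probability. Its orthogonal component has a uniform direction in that hyperplane, and squared length $1-t+o(1)$ in probability. Since $d=o(N)$ and $(S-t)+(1-t)=r_*^2$, the point lies in $G$ with probability $1-o(1)$, if $\eta_N\to0$ slowly enough. Hence (\ref{laplace}) remains true when only the part of $\mathcal S(x)\cap\mathcal S(\tilde x)$ inside $G$ is counted.

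Now put $\tilde x=X$, and ignore (\ref{trunc}) for the moment. Completing the square gives, for each $i>n$,
\[
\EE\exp\Big(B\big[(1-s_i)X_i^2-(x_i-X_i)^2\big]\Big)=\sqrt{1-s_i^2}\;e^{-B(1-s_i)x_i^2}.
\]
The law of $X_i$ tilted by this exponential is Gaussian, with mean $s_ix_i$ and variance $s_i/(2B)$. Thus $\EE H=e^{\Lambda(x)}\prod_{i>n}\sqrt{1-s_i^2}$.

Only coordinates with $\lambda_i>1-s$ are nonzero. The left side of (\ref{trunc}) therefore has mean $O(d/N)$ under the original law, and $O(|x''|^2+d/N)$ under the tilted law. By Markov's inequality, conditioning on (\ref{trunc}) multiplies $\EE H$ by at most $1+o(1)$. For $x\in\mathcal Z(2N^{-0.9})$, it also multiplies $\EE H$ by at least $1-o(1)$. The second statement, with (\ref{laplace}) restricted to $G$, proves (b). The first gives $\EE\,p(x,X)\le(1+o(1))\Pi_Ne^{\Lambda(x)}$ on $\mathcal Z(N^{-0.8})$. Taking for $x$ an independent copy of $X$ proves (a).
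\end{IEEEproof}

\begin{theorem}\label{t:main}
Let $S>0$ and $R_1<R<\Rc$. In $\BOP$, if $M=e^{NR+o(N)}$, then
\begin{equation}\label{main}
\Delta^*(M)=(1+o(1))\,M\,\Pi_N .
\end{equation}
Consequently, if $\delta=e^{-N(R_0-R)+o(N)}$, then
\[
C_\epsilon^\delta(\BOP)=\ln\delta-\frac{N+1}2\ln(1-t)-\frac12\sum_{i=1}^N\ln(1-s_i^2)+\frac12\ln\big[2\pi Nt(1-s^2)(1+3s^2)\big]+o(1).
\]
\end{theorem}
\begin{IEEEproof}
The second claim follows from (\ref{main}), applied to $M\sim(1\pm\eta)\delta/\Pi_N$ for small fixed $\eta>0$, and from the monotonicity of $\Delta^*$.

\emph{Upper bound.} Combine (\ref{rc}) with Lemma~\ref{l:pot}(a).

\emph{Lower bound.} By (\ref{level}), a ball centered in $\mathcal Z(N^{-0.8})$ cuts a cap of level $\sqrt s+o(1)$ from every fiber in $G$. In particular, uniformly on $G$,
\[
Mq(y)=e^{-\rho n+o(n)},\qquad \rho=\Rc-R\in(0,\rho_1).
\]
Let $\M'\subset\mathcal Z(2N^{-0.9})$ be a codebook of any size. Apply Lemma~\ref{l:overlap} to its caps on each fiber in $G$, with $\xi=Mq$, and integrate over the fibers. By (\ref{W}) and Lemma~\ref{l:pot},
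\begin{align}
W(\M')&\ge(1-o(1))\Big[\frac MV\sum_{x\in\M'}\int_{\mathcal S(x)\cap G}q-\frac{M^2}{2V}\int q^2\Big]\nonumber\\
&\ge(1-o(1))\,M\Pi_N\Big[(2-o(1))\sum_{x\in\M'}e^{\Lambda(x)}-(1+o(1))M\Big].\label{dual}
\end{align}

Now let $\M\subset\mathcal E$ have $M$ points. Suppose first that fewer than $M/N$ of them have $h>N^{-0.9}$. Let $\M'$ consist of the others. It lies in $\mathcal Z(2N^{-0.9})$ by (\ref{h}), and $\Lambda\ge0$ on it. Then (\ref{dual}) gives $W(\M)\ge W(\M')\ge(1-o(1))M^2\Pi_N$.

Otherwise, apply Lemma~\ref{l:normal} with $h_0=N^{-0.9}$ to the codewords having $h>h_0$. The resulting $\M'$ lies in $\mathcal Z(2N^{-0.9})$ and has at least $Me^{-O(\ln^3N)}$ points. Each of them has $\Lambda\ge\kappa N^{0.1}$, for a constant $\kappa>0$. The sum in (\ref{dual}) then exceeds $M$ for large $N$, and the same bound on $W(\M)$ follows.

In both cases, dividing by $M$ gives $\Delta(\M)\ge(1-o(1))M\Pi_N$.
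\end{IEEEproof}

\begin{theorem}\label{t:exp}
Let $S>0$ and $R_1<R<C_0$. In $\BOP$, if $M=e^{NR+o(N)}$, then $-\frac1N\ln\Delta^*(M)$ converges to $\Er(R)$ as given in (\ref{exponent}).
\end{theorem}
\begin{IEEEproof}
For $R<\Rc$ this follows from Theorem~\ref{t:main}. For $R\ge\Rc$ we follow the pattern of~\cite{shannon59}.

Put $\varphi_j(r)=\ln r+j\ln\sigma(r)$ for $j=1,2$. As a function of $\ln r$, the level $c$ equals its own second derivative. Hence $c_+$ is convex, and each $\varphi_j$ is concave, in $\ln r$. Differentiation using (\ref{ident}) shows that $\varphi_1$ is maximal at $\sqrt{1+S}$ and $\varphi_2$ at $r_*$. It also shows that $\ln\sigma=\varphi_2-\varphi_1$ has negative derivative on $[r_*,\sqrt{1+S}]$, where it runs from $-\Rc$ to $-C_0$. The point of this interval with $\sigma=e^{-R}$ is
\[
r_R=\sqrt{S(1-e^{-2R})}+\sqrt{1-Se^{-2R}},
\]
and $\varphi_1(r_R)=R+\varphi_2(r_R)=-\Er(R)$. Below we use that the volumes of the unit balls of $\mathbb R^n$ and $\mathbb R^d$ have product $Ve^{o(N)}$.

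\emph{Upper bound on the error.} For the spherical law, $q(y)$ vanishes unless $|y''|\le1$ and $|y'|\le1+\sqrt S$. Polar coordinates in (\ref{rc}), together with (\ref{qs}), give
\[
\tfrac1N\ln\Delta^*(M)\le\max_r\min\{\varphi_1(r),R+\varphi_2(r)\}+o(1).
\]
The first function increases up to $r_R$ and the second decreases after it, so the maximum is $-\Er(R)$.

\emph{Lower bound on the error.} Apply Lemma~\ref{l:normal} with $h_0=0$. Fix $r$ slightly below $r_R$, so that $e^{-R}<\sigma(r)<1$. The fibers with $r\le|y'|\le r+1/N$ and $|y''|\le1/N$ fill a volume $Vr^Ne^{o(N)}$. On each of them, the caps of $\M'$ have total measure $\tau=M\sigma(r)^Ne^{o(N)}\ge2$, so that $\omega\ge\tau-1\ge\tau/2$. By (\ref{W}), $\Delta(\M)\ge e^{N\varphi_1(r)-o(N)}$. Let $r\uparrow r_R$.
\end{IEEEproof}

\subsection{Main theorem for $\BO$}

There is no Lebesgue volume in $L^2[-T/2,T/2]$, so the capacity of $\BO$ has to be defined by a limit. The proof of \cite[Theorem 5]{lf} identifies it with the capacity of $\BOPP$, and then lets $\theta\downarrow0$. The next theorem shows that the capacity of $\BOPP$ depends on $\theta$, so the identification cannot hold for every $\theta$. We take the limit $\theta\downarrow0$ as the definition of $\bar C_\epsilon^\delta(\BO)$.

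\begin{theorem}\label{t:full}
For fixed $S>0$, $\theta>0$ and $0<\delta<1$,
\[
\bar C_\epsilon^\delta(\BOPP)=\frac\Omega{2\pi}\ln\big(1+(1+\theta)S\big).
\]
With the definition above, $\bar C_\epsilon^\delta(\BO)=\frac\Omega{2\pi}\ln(1+S)$.
\end{theorem}
\begin{IEEEproof}
Put $N'=\lceil(1+\theta)N_0\rceil$ and $\beta=1/(1+\theta)$. The first $N_0+o(N_0)$ coordinates of a uniform point of the unit ball in $\mathbb R^{N'}$ form a rotation invariant vector. Its squared norm tends to $\beta$ in probability.

\emph{Lower bound.} Fix $r_1>r_2>\sqrt\beta$. In dimension $N=\lfloor N_0\rfloor$, Theorem~\ref{t:fixed} gives a codebook of size $(1+S/r_1^2)^{N/2}e^{-o(N)}$ whose error measure for balls of radius $r_1$ is at most $\delta/2$. Decoding cells are convex, so the error for noise uniform on a sphere is nondecreasing in its radius. At radius $r_2$ it is therefore at most $\delta/2+o(1)$. Pad the codewords with zeros. Decoding then depends only on the first $N$ noise coordinates, so the error measure in $\BOPP$ is at most $\delta/2+o(1)$. Let $r_1\downarrow\sqrt\beta$.

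\emph{Upper bound.} Let $N$ now be the number of $\lambda_i>1/N_0$. It is $N_0+O(\ln^2N_0)$ by Properties 1 and 2. The last $N'-N$ coordinates of a codeword have squared norm at most $S/N_0$. Fix $\eta>0$, and let $Q\subset\mathbb R^N\times\mathbb R^{N'-N}$ be the product of the centered balls of squared radii $S+\beta+\eta$ and $1-\beta+\eta$. Every noise ball has all but a fraction $o(1)$ of its volume in $Q$. The unit ball contains the product of the balls of squared radii $\beta$ and $1-\beta$. Hence
\[
M(1-\delta-o(1))\le\Big(\frac{S+\beta+\eta}\beta\Big)^{N/2}\Big(\frac{1-\beta+\eta}{1-\beta}\Big)^{(N'-N)/2}.
\]
Take logarithms, divide by $T$, and let $T\to\infty$ and then $\eta\downarrow0$.
\end{IEEEproof}

\appendix[Derivation of the result for the Gaussian channel]

We prove Corollary~\ref{c:gauss}. Draw two codewords independently and uniformly from the sphere of radius $\sqrt{NA}$, and let $u$ be the cosine of their angle. Send the first, and let $\mathcal F$ be the event that the output is closer to the second. Then
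\[
\PP(\mathcal F)=\EE\,\Phi\big(-\sqrt{NA(1-u)/2}\big),\qquad P_e^*(M)\le M\,\PP(\mathcal F).
\]
The function $\frac12\ln(1-u^2)-A(1-u)/4$ is maximal at $u=s$, where its second derivative is $-(1+s^2)/(1-s^2)^2$. By Laplace's method, $M\PP(\mathcal F)$ has the form of the right side of (\ref{gauss}).

For the converse, view the noise as the first $N$ coordinates of a standard Gaussian vector in $\mathbb R^{N+2}$, and let $\Gamma$ be the squared norm of that vector. Given $\Gamma$, the noise is uniform in the ball of radius $\sqrt\Gamma$.

Conditionally on $\mathcal F$, we have $u\to s$ in probability. The noise component along the difference of the two codewords is then $(1+o(1))\sqrt{NA(1-s)/2}$, and the other $N+1$ components keep their law. Hence, for some $\eta_N\to0$, the event
\[
\mathcal A=\{|\Gamma/N-w|\le\eta_N\},\qquad w=1+\frac{A(1-s)}2=\frac{1+3s}{1+s},
\]
satisfies $\PP(\mathcal A\mid\mathcal F)\to1$. The ratio $S=A/w$ satisfies (\ref{st}) with the same $s$, so the two models have the same interval $(R_1,\Rc)$.

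Take any code. By continuity of the optimal decoding error, we may assume that its codewords are distinct. Minimum distance decoding is optimal, and its error probability given $\Gamma$ is the error measure of the code for balls of radius $\sqrt\Gamma$. This is the setting (\ref{standing}), with $d=0$ and $S=NA/\Gamma$. By Theorem~\ref{t:main} and Lemma~\ref{l:pot}(a), this error measure is at least $(1-o(1))M\,\PP(\mathcal F\mid\Gamma)$, uniformly on $\mathcal A$. Integrating over $\mathcal A$ gives
\[
P_e^*(M)\ge(1-o(1))\,M\,\PP(\mathcal F\cap\mathcal A)=(1-o(1))\,M\,\PP(\mathcal F).
\]

\begin{thebibliography}{99}
\bibitem{shannon48} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, ``$\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, 1959.
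\bibitem{lf} T. J. Lim and M. Franceschetti, ``Information without rolling dice,'' arXiv:1504.04654, 2015.
\bibitem{lapidoth} A. Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{std} J. Scarlett, V. Y. F. Tan, and G. Durisi, ``The dispersion of nearest-neighbor decoding for additive non-Gaussian channels,'' arXiv:1512.06618, 2015.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{kl} G. A. Kabatiansky and V. I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol. 14, 1978.
\bibitem{barg} A. Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.
\bibitem{ab} T. Allard and H. B\"olcskei, ``Entropy of compact operators with applications to Landau-Pollak-Slepian theory and Sobolev spaces,'' arXiv:2406.05556, 2024.
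\bibitem{shannon59} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, 1959.
\bibitem{abl} A. Ashikhmin, A. Barg, and S. Litsyn, ``A new upper bound on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{bm} A. Barg and A. McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{burnashev} M. V. Burnashev, ``Code spectrum and the reliability function: Gaussian channel,'' \emph{Probl. Inf. Transm.}, vol. 43, 2007.
\bibitem{bl} Y. Ben-Haim and S. Litsyn, ``Improved upper bounds on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{cdi} H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol. 167, 2018.
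\bibitem{hk} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607, 2025.
\bibitem{lw} H. J. Landau and H. Widom, ``Eigenvalue distribution of time and frequency limiting,'' \emph{J. Math. Anal. Appl.}, vol. 77, 1980.
\bibitem{krd} S. Karnik, J. Romberg, and M. A. Davenport, ``Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 55, 2021.
\bibitem{dgs} P. Delsarte, J. M. Goethals, and J. J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol. 6, 1977.
\bibitem{muller} C. M\"uller, \emph{Spherical Harmonics}, Lecture Notes in Mathematics, vol. 17. Springer, 1966.
\end{thebibliography}

\end{document}
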